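# PRODUCTION PLANNING WITH SETUP COSTS: THE PRICE OF MONOTONICITY

Claude

*Autonomous unpublished manuscript*

## PREFACE

### Nonmathematical Summary

A manufacturer must meet known requirements for one product over $n$ periods. Veinott showed that when costs are convex, the cheapest plan responds to a revised forecast in two orderly ways.

(A) If no period's requirement falls, no period's production need fall.

(B) If no cumulative requirement falls, no cumulative production level need fall.

Both statements fail when each production run carries a setup cost.

**Example:** Let a setup cost 10, and let storage cost 1 per unit per period. For the requirements $(5,8)$ the cheapest plan produces $(13,0)$. For the larger requirements $(5,12)$ it produces $(5,12)$. Production in the first period has dropped from 13 to 5.

A planner may insist on (A) or (B) and accept a higher cost. We determine how much higher it must be in the worst case. Throughout, requirements are arbitrary nonnegative real numbers, storage costs are linear, and there are no backlogs or capacity limits.

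If costs are the same in every period, the unavoidable factor is asymptotically $\ln n/\ln\ln n$ for (B), and twice that for (A). Requiring both costs asymptotically no more than requiring (A). A best rule for both, in this asymptotic sense, is to solve a convex problem of Veinott's type with suitably invented storage costs. If costs may vary from period to period, the worst-case factor is asymptotically $\log_2 n$ in all three cases.

## 1. Introduction and Summary

Theorems 1 and 2 of Veinott [10] establish (A) and (B) for convex production and storage costs. Property (A) underlies his parametric procedure, in which added requirements never cancel scheduled production. Property (B) underlies his use of forecasts: the plans for a low and a high cumulative forecast bracket the plan for every forecast between them.

We ask how far these conclusions can be carried into the basic nonconvex model, that of Wagner and Whitin [11]. A *rule* assigns a feasible production schedule to every requirements schedule. It sees all requirements in advance and need not be continuous or computable. Its *ratio* is the supremum of its cost divided by the minimum cost.

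Put $\psi(n)=\ln n/\ln\ln n$. In the model of section 2, the infimum of the ratios is as follows.

| Required of the rule | Stationary costs | Worst time-varying costs |
|---|---|---|
| (B) | $(1+o(1))\,\psi(n)$ | $(1+o(1))\log_2 n$ |
| (A) | $(2+o(1))\,\psi(n)$ | $(1+o(1))\log_2 n$ |
| (A) and (B) | $(2+o(1))\,\psi(n)$ | $(1+o(1))\log_2 n$ |

Thus neither of Veinott's conclusions survives setup costs, even if a constant-factor loss is tolerated. For stationary costs their prices differ by a factor tending to two. Moreover, the optimal schedules of one convex model do asymptotically as well as any rule with property (A).

The convex theory was extended to networks by Granot and Veinott [8]. The instability of Wagner–Whitin schedules is known as nervousness. It has been treated by charging for schedule changes [3] and by comparing remedies in simulations [2]. The worst-case lower bound of 2 in [1] and [9] concerns a different restriction, namely that the rule does not see future requirements. We know of no earlier bounds for rules restricted by (A) or (B).

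The closest work is on online algorithms. Fotakis [6] proved that online facility location has competitive ratio of order $\log n/\log\log n$, where $n$ counts demands, with a lower bound valid on a line. Our proof for (A) borrows his device of ever larger demands in nested regions. The factor two comes from comparing a rule's answers to neighboring schedules. Property (B) needs a different argument, because it allows a setup to be cancelled by moving its production earlier. There we trap a schedule between two others and average over the first requirement.

For time-varying costs we use the halving adversary for online hitting of intervals (see [5]), and search trees with priced comparisons, an idea from [4]. Making that adversary work under (B) requires an additional recurrence argument.

Section 2 formulates the problem. Section 3 proves the lower bounds for stationary costs, and section 4 gives rules that match them. Section 5 treats time-varying costs.

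## 2. Formulation of the Problem

Let $r=(r_1,\dots,r_n)\ge0$ be a requirements schedule and $x\ge0$ a production schedule. Write $R_i$ and $X_i$ for their partial sums, with $R_0=X_0=0$, and let $y_i=X_i-R_i$. We call $x$ feasible if all $y_i\ge0$ and $y_n=0$. Its cost is

$$g(x,r)=\sum_{i:\,x_i>0}K_i+\sum_{i=1}^{n-1}h_iy_i ,$$

where all $K_i$ and $h_i$ are positive. Let $g^*(r)$ be the minimum cost.

The costs and $n$ being fixed, a rule is a map $r\mapsto x(r)$ with $x(r)$ feasible for $r$. Its ratio is $\sup_{r\ne0}g(x(r),r)/g^*(r)$. With vectors compared coordinatewise, the two properties are

$$\text{(A)}\quad r\le r'\ \Rightarrow\ x(r)\le x(r'),\qquad\qquad \text{(B)}\quad R\le R'\ \Rightarrow\ X(r)\le X(r').$$

Costs are *stationary* if $K_i=K$ and $h_i=h$ for all $i$. A change of units then gives $K=h=1$, which we assume in sections 3 and 4.

We denote the $t$-th unit vector by $e_t$. Intervals of periods contain integers only.

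It is useful to index the product by its *level* $z\in(0,R_n]$, in order of use. For real $z$ let

$$d(z)=\#\{t\ge 1:R_t<z\},\qquad s(z)=\#\{t\ge 1:X_t<z\}.$$

Level $z$ is due in period $d(z)+1$ and is made in period $s(z)+1$. Feasible schedules correspond to the nondecreasing, left-continuous, integer-valued functions $s$ on $(0,R_n]$ with $0\le s\le d$. When $K=h=1$, the cost is the number of values taken by $s$, plus $\int_0^{R_n}(d-s)\,dz$.

## 3. The Fundamental Lower Bounds

**Theorem 1**

*Suppose that costs are stationary, that $m\ge24$ is a multiple of 4, and that $D$ is a positive integer with $m^D\le n$. Every rule with property (A) has ratio at least*

$$\frac{2D}{1+192D/m}.$$

Taking $m\sim\ln n$ and $D=\lfloor\log_m n\rfloor$ gives $(2-o(1))\psi(n)$.

**Proof:**

We construct intervals $J_D\supset\dots\supset J_0$ with $|J_k|=m^k$, starting from $J_D=[1,m^D]$. In passing from $J_k$ to $J_{k-1}$ we record one or two schedules. Each has a single requirement, due no earlier than the last period of $J_{k-1}$.

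Let $r$ be the sum of all recorded schedules, and write $J_0=\{j\}$. Then $r$ has no requirement before period $j$. By (A), $x(r)$ dominates the rule's answer to each recorded schedule. We shall arrange that $x(r)$ incurs cost at least 2 in the periods of each $J_k\setminus J_{k-1}$.

Write $J_k=(a,a+\ell]$, and put $\ell'=\ell/m$ and $q=32/\ell$. For $t\in(a+\ell/2,a+\ell]$, let $f(t)$ be the first period in which cumulative production for $qe_t$ reaches $q/2$. Then $f(t)\le t$, and $x(qe_t)$ has a setup in period $f(t)$.

*Case 1: $f(t)\le t-\ell/4$ for some $t$.*

Record $qe_t$ and set $J_{k-1}=(t-\ell',t]$. The interval $[t-\ell/4,t-\ell']$ lies in $J_k$, precedes $J_{k-1}$, and has at least $\ell/8$ periods. In each of them $R_i=0$ and $X_i(r)\ge q/2$. The storage cost there is at least $q\ell/16=2$.

*Case 2: $f(t)>t-\ell/4$ for all $t$.*

All values of $f$ lie in $J_k$, and

$$f(a+\ell)>a+3\ell/4\ge f(a+\ell/2+1).$$

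Hence $f(t)\ne f(t+1)$ for some $t$. Record $qe_t$ and $qe_{t+1}$. Cut $(t-3\ell',t]$ into three intervals of length $\ell'$, and let $J_{k-1}$ be one that contains neither $f(t)$ nor $f(t+1)$. Then $x(r)$ has two setups in $J_k\setminus J_{k-1}$.

It follows that $g(x(r),r)\ge2D$. On the other hand, everything can be made in period $j$. The requirements recorded at one stage then cost at most $2q\cdot3\ell'=192/m$ to store. So $g^*(r)\le1+192D/m$. ∎

**Theorem 2**

*Suppose that costs are stationary, and that the integers $\lambda\ge2$, $m\ge2\lambda+2$ and $D\ge1$ satisfy $1+\lambda m^D\le n$. Every rule with property (B) has ratio at least*

$$\frac{(1-1/\lambda)\,D}{1+1/\lambda+4(\lambda+1)D/m}.$$

Taking $\lambda=\lceil\ln\ln n\rceil$, $m=\lambda\lceil\ln n\rceil$ and $D$ as large as possible gives $(1-o(1))\psi(n)$.

The idea is to test the rule on a single requirement. If the rule makes it early, a smaller schedule forces early production. If the rule makes it late, a larger schedule forces a late setup. The two test schedules differ only in their first requirement, and averaging removes that difference.

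**Proof:**

We construct a random schedule $r$. After period 1 take $\lambda$ consecutive blocks of $m^D$ periods. Independently in each block choose intervals $J_D\supset\dots\supset J_0$ as follows. The interval $J_D$ is the block. To obtain $J_{k-1}$, cut $J_k$ into $m$ equal intervals and choose uniformly among the $\lambda$ that immediately precede the last.

Let $t_k$ be the last period of $J_k$. Then $t_0<\dots<t_D$ and $t_k-t_0\le(\lambda+1)m^{k-1}$. Also, at least $m^k/2$ periods of $J_k$ precede $J_{k-1}$.

Put $q_k=4/m^k$ for $0\le k\le D$, and $q_{D+1}=0$. Place the requirement $q_k-q_{k+1}$ in period $t_k$, so that each block has total requirement 4. Let $r_1=z$ be independent of these choices and uniform on $\{q_D,2q_D,\dots,Nq_D\}$. All other requirements are zero. Producing in period 1 and in each block's period $t_0$ shows that

$$g^*(r)\le1+\lambda\bigl(1+4(\lambda+1)D/m\bigr). \tag{1}$$

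Fix a block and an index $1\le k\le D$. Let $\sigma$ be the total requirement of the earlier blocks. For $\zeta\ge0$, form $r^\zeta$ from $r$ by changing the first requirement to $\zeta$ and replacing all requirements of the fixed block by a single requirement $q_k$ in period $t_k$. Let $f(\zeta)$ be the first period in which cumulative production for $r^\zeta$ reaches $\zeta+\sigma+q_k/2$.

With $z'=z+4-q_k$ we have

$$R^z\le R\le R^{z'}. \tag{2}$$

Indeed, $R^z=R\le R^{z'}$ before the block, and $R^z\le R=R^{z'}$ after it. Inside the block, subtract $z+\sigma$ from all three. Before $t_k$ this leaves $0$, a number in $[0,4-q_k]$, and $4-q_k$. From $t_k$ on it leaves $q_k$, a number in $[4-q_{k+1},4]$, and $4$.

*Case 1: $f(z)$ precedes $J_{k-1}$.*

By (2) and (B), $X_i(r)\ge z+\sigma+q_k/2$ in the last period $i$ before $J_{k-1}$. Cumulative requirements equal $z+\sigma$ throughout the part of $J_k$ before $J_{k-1}$. So either this part contains a setup, or its storage cost is at least $(m^k/2)(q_k/2)=1$.

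*Case 2: $f(z')$ follows $J_{k-1}$.*

By (2) and (B),

$$X_{t_{k-1}}(r)<z+\sigma+4-q_k/2\le R_{t_k}.$$

Hence the part of $J_k$ after $J_{k-1}$ contains a setup.

The two cases charge disjoint sets of periods. The expected cost in $J_k\setminus J_{k-1}$ is therefore at least the sum of their probabilities.

Condition on $J_k$ and on the other blocks. The function $f$ is then fixed, while $z$ and $J_{k-1}$ remain independent. Thus $f(z)\in J_{k-1}$ has probability at most $1/\lambda$. Moreover, $z'-z$ is a fixed multiple of $q_D$, smaller than $m^Dq_D$. Replacing $z$ by $z'$ consequently changes the probability that $f(z)$ follows $J_{k-1}$ by at most $m^D/N$. The two probabilities sum to at least $1-1/\lambda-m^D/N$.

Summing over blocks and over $k$, the expected cost of the rule is at least $\lambda D(1-1/\lambda-m^D/N)$. Compare this with (1) and let $N\to\infty$. ∎

## 4. Two Planning Procedures

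Fix an even integer $m\ge8$ and a number $\epsilon>0$, and let $D=\lceil\log_m n\rceil$, where $n\ge2$. Appending periods without requirements changes neither the feasible schedules nor their costs, so we assume $n=m^D$. For $0\le k<D$ put

$$p_k=\epsilon/m^{k+1},$$

and let $\lfloor t\rfloor_k$ be the largest multiple of $m^k$ not exceeding $t$.

For the asymptotic statements, take $\epsilon=1/\ln\ln n$ and $m\sim\ln n/(\ln\ln n)^3$. Then $D\sim\psi(n)$, while $m$, $m/\epsilon$ and $\epsilon D$ are all $o(\psi(n))$.

**Rule 1.** The *rank* of an integer $0<u<n$ is the largest $k$ such that $m^k$ divides $u$. For $u$ of rank $k$, let $\tau_u=2p_k$ if $u\equiv m^k\pmod{m^{k+1}}$, and $\tau_u=p_k$ otherwise. List $1,\dots,n-1$ by decreasing rank, and in increasing order within a rank. Give the $i$-th entry $u$ the weight $\omega_u=2^{-i}$. Choose the feasible schedule that minimizes

$$\sum_{u=1}^{n-1}\omega_u\,|y_u-\tau_u|. \tag{3}$$

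This is an instance of Veinott's model, with zero production costs and convex storage costs that do not depend on $r$.

**Rule 2.** For $0\le k<D$, call the positive odd multiples of $p_k/2$ the *marks of rank $k$*. Since $m$ is even,

$$\text{marks of ranks }k<k'\text{ are at least }p_{k'}/2\text{ apart.} \tag{4}$$

For a mark $w$ of rank $k$ let $\varphi(w)=\lfloor d(w)\rfloor_k-m^k+1$. Define the schedule by

$$s(z)=\max\bigl(\{0\}\cup\{\varphi(w): 0\le k<D,\ w\text{ has rank }k,\ w+p_k<z\}\bigr).$$

**Theorem 3**

*Rule 1 is well defined and has properties (A) and (B). For stationary costs its ratio is at most*

$$\max\{2D+2\epsilon D+2m+1,\ 1+5m/\epsilon\}.$$

**Theorem 4**

*Rule 2 has property (B). For stationary costs its ratio is at most*

$$\max\{D+4\epsilon D+7,\ 1+21m/\epsilon\}.$$

With the parameters above, these bounds are $(2+o(1))\psi(n)$ and $(1+o(1))\psi(n)$. They match theorems 1 and 2.

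Both proofs compare the rule with an optimal schedule, one production run at a time. By [11], some optimal schedule produces only when its entering inventory is zero. Fix such a schedule.

A *lot* is the interval $(z_0,z_1]$ of levels that this schedule makes in one period $j+1$. Thus $R_j=z_0$, so that $d(z)\le j$ for $z\le z_0$ and $d(z)\ge j$ for $z>z_0$. For a given lot write

$$H=\int_{z_0}^{z_1}(d(z)-j)\,dz,\qquad L=d(z_1)-j,\qquad \Delta_k=\bigl(d(z_1-p_k/2)-j\bigr)^+ .$$

The lot contributes $1+H$ to $g^*(r)$.

**Lemma 1**

(a) *For each lot, $\sum_k\Delta_k/m^k\le4mH/\epsilon$.*

(b) *Let $\kappa\ge1$. Suppose that a feasible schedule has $s(z)\ge j-\kappa(m^k-1)$ whenever $0\le k<D$ and $z_0+2p_k<z\le z_1$. Then its cost of storing the levels of the lot is at most $H+2\kappa\epsilon D$.*

**Proof:**

If $\Delta_k>0$, the interval $(z_1-p_k/2,\,z_1-p_k/4]$ lies in the lot, and $d-j\ge\Delta_k$ on it. These intervals are disjoint. Hence $H\ge\sum_kp_k\Delta_k/4$, which is (a).

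For (b) we bound the integral of $j-s(z)$ over the lot. The integrand is at most $0$ when $z-z_0>2p_0$. It is at most $\kappa m^{k+1}$ when $2p_{k+1}<z-z_0\le2p_k$ and $k\le D-2$. It is at most $m^D$ when $z-z_0\le2p_{D-1}$. Each of the last $D$ ranges contributes at most $2\kappa\epsilon$. ∎

**Proof of theorem 3:**

We first solve (3). For $u$ of rank $k$, let $a<u<b$ be the neighboring multiples of $m^{k+1}$. Starting from $X_0=0$ and $X_n=R_n$, define in the order of the list

$$X_u=\operatorname{median}\,(X_{u-m^k},\ R_u+\tau_u,\ X_b). \tag{5}$$

The indices $u-m^k$ and $b$ are the nearest ones already treated, so $X$ is nondecreasing. Also

$$\min(R_u+\tau_u,X_b)\le X_u\le\max(X_{u-m^k},R_u+\tau_u).$$

By induction along the list,

$$0\le y_u\le2p_k\quad\text{whenever }m^k\text{ divides }u. \tag{6}$$

In particular $X$ is feasible.

Let $X'$ be any other nondecreasing sequence from $0$ to $R_n$, and let $u$ be the first entry of the list at which it differs from $X$. Suppose that $\delta=X_u-X'_u>0$; the other sign is symmetric. Then (5) gives $X_u\le R_u+\tau_u$. Replace $X'_v$ by $\max(X'_v,X_u)$ for all $v\ge u$. Earlier entries of the list do not move. The term of (3) for $u$ falls by $\omega_u\delta$. Later entries move by at most $\delta$, and their total weight is less than $\omega_u$.

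So $X'$ does not minimize (3) among these sequences. By compactness, $X$ is the unique minimizer.

Theorems 1 and 2 of [10] state the following for convex costs and fixed limits. If $x$ is optimal for $r$, and $r'$ is feasible with $r'\ge r$ (respectively $R'\ge R$), then some optimal $x'$ for $r'$ has $x'\ge x$ (respectively $X'\ge X$). Apply them with lower limits zero and upper limits too large to bind. Uniqueness yields (A) and (B).

Now consider a lot. If $z>z_0+2p_k$ and $u=\lfloor j\rfloor_k$, then (6) gives $X_u\le z_0+2p_k<z$, so $s(z)\ge u$. Lemma 1(b) therefore applies with $\kappa=1$.

It remains to count setups. Consider a setup in period $u+1>1$. Let $k$ be the rank of $u$, which we also call the rank of the setup. Take $a,b$ as above and put $u'=u+m^k$. Then $X_u<X_{u'}\le X_b$. Applying (5) at $u$ and at $a+m^k$, we obtain

$$X_u\ge R_u+p_k,\qquad X_u\ge R_a+2p_k .$$

Furthermore $y_b\le p_k/2$, by (6) or because $b=n$. Finally, $X_{u'}\le R_{u'}+p_k$. This follows from (5) if $u'<b$, and from the bound on $y_b$ if $u'=b$. Thus the level $z=X_{u'}-p_k$ satisfies

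$$R_u<z\le R_{u'},\qquad R_a<z-p_k,\qquad z+p_k/2\le R_b .$$

In other words,

$$\lfloor d(z)\rfloor_k=u,\qquad a\le d<b\ \text{ on }[z-p_k,\,z+p_k/2]. \tag{7}$$

Assign the setup to the lot containing $z$. We count the setups assigned to one lot.

*Case 1: $m^k>L$ or $z\le z_1-p_k/2$.*

If $m^k>L$, then $\lfloor d\rfloor_k$ takes at most two values on the lot. Otherwise $j\le d(z)\le j+\Delta_k$. In either event there are at most $2+\Delta_k/m^k$ such setups of rank $k$. By lemma 1(a) their total number is at most $2D+4mH/\epsilon$.

*Case 2: $m^k\le L$ and $z>z_1-p_k/2$.*

By (7), $a\le d(z_1)<b$. This determines $a$, so each rank supplies at most $m$ such setups. At most two ranks satisfy $L/(2m)<m^k\le L$.

For any other rank that occurs, $m^{k+1}\le L/2$. Then (7) gives $d>j+L/2$ on $(z-p_k,z]$. That interval lies in the lot, and so $H\ge p_kL/2$. If $\nu\ge1$ such ranks occur, the smallest has $m^{k+\nu}\le L/2$, whence $H\ge\epsilon m^{\nu-1}\ge\epsilon\nu$. This case therefore supplies at most $2m+mH/\epsilon$ setups.

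Allowing for a setup in period 1, the cost assigned to a lot is at most

$$(2D+2\epsilon D+2m+1)+(1+5m/\epsilon)H.$$

Summation over the lots proves the theorem. ∎

**Proof of theorem 4:**

The function $s$ is nondecreasing and left-continuous, and $0\le s\le d$. So the schedule is feasible. Raising $R$ can only lower $d$, and hence $s$. This proves (B).

For every $k$ we have

$$s(z)\ge d(z-2p_k)-2(m^k-1). \tag{8}$$

This is trivial if $z\le2p_k$. Otherwise it follows because $[z-2p_k,z-p_k)$ contains a mark of rank $k$. Thus lemma 1(b) applies with $\kappa=2$.

Say that a mark $w$ of rank $k$ is *used at $z$* if $w+p_k<z\le R_n$ and $s(z)=\varphi(w)$. Every positive value of $s$ comes from a used mark. We count the values $\varphi(w)$ of the used marks lying in one lot.

*Case 1: $d(w)-j<m^k/2$.*

Here $\lfloor d(w)\rfloor_k$ equals $\lfloor j\rfloor_k$ or $\lfloor j\rfloor_k+m^k$. Call $w$ of the first or second kind accordingly. We claim that at most three ranks have used marks of both kinds, so that this case supplies at most $D+3$ values.

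Let $k$ be the largest such rank, and let $w'$ be a mark of rank $k$ and of the second kind, used at $z$. Then $j-\lfloor j\rfloor_k>m^k/2$. Hence $k\ge1$ and

$$s(z)=\lfloor j\rfloor_k+1<j-2(m^{k-1}-1).$$

By (8) for rank $k-1$, we must have $z\le z_0+2p_{k-1}$. So $w'<z_0+2p_{k-1}$.

A mark $w$ of smaller rank and of the first kind has $d(w)<\lfloor j\rfloor_k+m^k\le d(w')$. It therefore lies in $(z_0,w')$. By (4), two marks of different ranks, both at most $k-2$, are at least $p_{k-2}/2\ge2p_{k-1}$ apart. They cannot both lie in that interval. This proves the claim.

*Case 2: $d(w)-j\ge m^k/2$ and $w\le z_1-p_k/2$.*

Here $\Delta_k\ge m^k/2$, so rank $k$ supplies at most $2+\Delta_k/m^k\le5\Delta_k/m^k$ values. By lemma 1(a) the total is at most $20mH/\epsilon$.

*Case 3: $d(w)-j\ge m^k/2$ and $w>z_1-p_k/2$.*

There is at most one such mark of each rank, and $m^k\le2L$. Since $m\ge8$, at most two ranks satisfy $L/(4m)<m^k\le2L$.

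For any other rank that occurs, $m^{k+1}\le L/4$, and in particular $k+1<D$. If $w$ is used at $z$, then $z-2p_{k+1}>z_1$. By (8),

$$d(w)\ge s(z)\ge d(z_1)-2m^{k+1}\ge j+L/2 .$$

Therefore $H\ge(z_1-w)L/2$.

Suppose that $\nu\ge2$ such ranks occur, and let $k$ be the second smallest. Then $m^{k+\nu-1}\le L/4$. By (4), one of the marks of the two smallest ranks has $z_1-w\ge p_k/2$. Consequently

$$H\ge p_kL/4\ge\epsilon m^{\nu-2}\ge\epsilon(\nu-1).$$

This case supplies at most $3+H/\epsilon$ values.

Allowing for the value $s=0$, the cost assigned to a lot is at most

$$(D+4\epsilon D+7)+(1+21m/\epsilon)H.$$

Summation over the lots proves the theorem. ∎

## 5. Costs That Vary with Time

**Theorem 5**

*Let $n\ge2$.*

(a) *For all positive $K_i$ and $h_i$ there is a rule with properties (A) and (B) whose ratio is at most $\log_2n+O(\sqrt{\log n})$. The implied constant is absolute.*

(b) *For every $\eta>0$ there are positive $K_i$ and $h_i$ for which every rule having at least one of the properties (A), (B) has ratio at least $\lfloor\log_2n\rfloor-\eta$.*

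The costs in (b) are extreme: the first setup is nearly free, and storage costs fall geometrically. Their purpose is to show that the leading term in (a) cannot be lowered.

**Proof of theorem 5, part (a):**

Divide the horizon into segments. The first starts in period 1. A new one starts whenever the setup cost is less than half that at the start of the current segment.

We make each segment the root of a binary tree of intervals. A node $I=[a,b]$ with $a<b$ has a *cut* $c(I)\in(a,b]$, and its children are $[a,c(I)-1]$ and $[c(I),b]$. Put

$$\gamma=1+(\log_2n)^{-1/2},\qquad \Lambda=\gamma\Bigl(\log_2n+\frac{2\gamma}{\gamma-1}\Bigr).$$

We choose the cuts so that

$$\sum_{I=[a,b]:\ a<j\le b}K_{c(I)}\le\Lambda K_j\quad\text{for every }j. \tag{9}$$

For this we use a theorem of Gilbert and Moore [7]. Any partition of an interval of length $N$ into subintervals can be reached by a binary tree of cuts in which a piece of length $N'$ has depth at most $\log_2(N/N')+2$.

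Call $\lfloor\log_\gamma K_i\rfloor$ the class of period $i$. Given $[a,b]$, use such a tree to cut at all periods of the lowest class present in $(a,b]$. Then repeat in each piece. The rounds contributing to (9) have distinct classes, none above that of $j$. Their logarithmic terms telescope, and their terms 2 are weighted by a geometric series. This gives (9).

We now define the rule, working down from the roots. For a node $I=[a,b]$, let $F_I=R_{a-1}$ if $I$ is a root, and $F_I=\max(R_{a-1},Z_{I'})$ if $I$ has parent $I'$. Let $Z_I$ be the largest $z\in[F_I,\max(F_I,R_b)]$ such that

$$\sum_{t=a}^{b-1}h_t\bigl(z-\max(F_I,R_t)\bigr)^+\le K_{c(I)}/\Lambda. \tag{10}$$

At a leaf, (10) is omitted. The levels in $(F_I,Z_I]$ are made in period $a$.

Each level is assigned to exactly one node, which contains the period in which that level is due. The schedule is thus feasible, and $X_t=Z_{[t,t]}$. If $F_I$ and $R$ are raised, the larger of the old $Z_I$ and the new $F_I$ is still admissible. Induction down the trees gives (B).

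To verify (A), view a node as receiving outstanding requirements with partial sums $P_t=(R_t-F_I)^+$. It makes the amount $v=Z_I-F_I$ and passes on requirements with partial sums $(P_t-v)^+$. Raise the requirement it receives in period $i$ by $\delta$. By (10), the new amount $v'$ satisfies $v\le v'\le v+\delta$.

If $P_i>v$, amounts slightly above $v$ violate (10) both before and after the change. So $v'=v$, and the increase is simply passed on.

If $P_i\le v$, nothing was passed on for periods up to $i$. For $t>i$ the requirement passed on was $(P_t-v)^+-(P_{t-1}-v)^+$. This is nonincreasing in $v$, and the change replaces $v$ in it by $v'-\delta\le v$.

In both situations, neither the amount made nor any requirement passed on falls. Induction gives (A).

It remains to bound the cost. Let $H_I$ be the cost of storing the levels assigned to $I$, which is the left side of (10) at $z=Z_I$. A setup in period $c(I)$ occurs only if $I$ passes something on, and then $K_{c(I)}=\Lambda H_I$. Apart from setups at the starts of segments, the cost is therefore at most $(1+\Lambda)\sum_IH_I$.

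Fix an optimal schedule. By (9) and (10), the nodes for which it has a setup in $(a,b]$ contribute at most its total setup cost to $\sum_IH_I$. For any other node, it makes that node's levels no later than period $a$. These nodes contribute at most its storage cost. Hence $\sum_IH_I\le g^*(r)$.

Finally, let $K'$ be the setup cost at the start of the first segment having a positive requirement. The rule's setups at starts of segments cost at most $2K'$. Every feasible schedule has a setup by the end of that segment, at cost at least $K'/2$. The ratio is thus at most $\Lambda+5$. ∎

**Proof of theorem 5, part (b):**

Let $D=\lfloor\log_2n\rfloor$ and $E=D+2$. Let $M>4n$ be a large integer, and set

$$K_1=1/M,\qquad K_i=1\ \ (i>1),\qquad h_t=M^{-(t+1)E}.$$

We may assume that the rule has ratio at most $n$. For $t\ge2$, let $f(z,Q,t)$ be the first period in which cumulative production for $ze_1+Qe_t$ reaches $z+Q/2$.

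For $k=1,\dots,D$ we choose intervals $J_k=[a_k,b_k]$, periods $f_k\in J_k$ and amounts $Q_k$. Start with $J_1=[2,2^D]$. For $k<D$, let $J_{k+1}$ be the longer of the two parts of $J_k\setminus\{f_k\}$, breaking ties arbitrarily. Then $|J_k|\ge2^{D-k+1}-1$. The amounts will have the form

$$Q_0=0,\qquad Q_k=Q_{k-1}+i_kU_k,\qquad U_k=M^{a_kE+k},\qquad 1\le i_k\le M/4 .$$

By induction, $U_k\le Q_k\le MU_k/2$ and $Q_{k-1}\le Q_k/2$. Two facts follow from the choice of costs.

(i) Storing $Q_k/2$ at the end of period $a_k-1$ costs more than $2n$. The rule therefore stores less than this whenever $g^*\le2$. In particular, $f(z,Q_k,b_k)\in J_k$ for all $z\ge0$.

(ii) Suppose that the requirements after period 1 total at most $2Q_D$ and are due no earlier than $a_D$. Producing in periods $1$ and $a_D$ shows that $g^*\le1+n/M$.

It suffices to find a schedule as in (ii) for which the rule has $D$ setups after period 1. The ratio is then at least $D/(1+n/M)$, which exceeds $D-\eta$ for large $M$.

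*Case 1: the rule has property (A).*

Take $i_k=1$, $f_k=f(0,Q_k,b_k)$ and $r=\sum_kQ_ke_{b_k}$. By (A), there are setups in the distinct periods $f_1,\dots,f_D$.

*Case 2: the rule has property (B).*

We also construct sets $S_0\supset\dots\supset S_D$ of positive integers such that

$$f(z,Q_l,b_l)=f(z+Q_k-Q_l,\,Q_l,b_l)=f_l\qquad(z\in S_k,\ 1\le l\le k). \tag{11}$$

The set $S_k$ will have upper density at least a number $\delta_k>0$ depending only on $n$ and $k$. Let $S_0$ consist of all positive integers, with $\delta_0=1$.

Given $S_{k-1}$, put $N_k=\lceil2/\delta_{k-1}\rceil$. Consider the elements $z\in S_{k-1}$ for which none of $z+U_k,\dots,z+N_kU_k$ lies in $S_{k-1}$. They form a set with $N_k$ disjoint translates, so its upper density is at most $\delta_{k-1}/2$. Hence, for some $1\le i_k\le N_k$, the set of $z$ with both $z$ and $z+i_kU_k$ in $S_{k-1}$ has upper density at least $\delta_{k-1}/(2N_k)$.

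This fixes $Q_k$. Within that set, choose $S_k$ of upper density at least $\delta_k=\delta_{k-1}/(2nN_k)$ on which $f(z,Q_k,b_k)$ has a constant value $f_k$. Then (11) follows from its predecessor, applied at $z$ and at $z+i_kU_k$. The numbers $N_k$ depend only on $n$ and $k$, so we may require in advance that $M\ge4\max_kN_k$.

Take $z\in S_D$, put $T=z+Q_D$, and let

$$r=ze_1+\sum_{k=1}^D(Q_k-Q_{k-1})e_{b_k}.$$

Since $b_1\ge\dots\ge b_D$, we have $R_t\le T-Q_k$ for $t<b_k$, and $R_{b_k}\ge T-Q_{k-1}$. Also $R_t=z$ for $1\le t<b_D$. By (i) and (ii),

$$X_{a_k-1}(r)<z+Q_k/2. \tag{12}$$

For $k<D$, the cumulative requirements of $r$ lie between those of $ze_1+Q_ke_{b_k}$ and those of $(T-Q_k)e_1+Q_ke_{b_k}$. By (11) and (B),

$$X_{f_k}(r)\ge z+Q_k/2,\qquad X_{f_k-1}(r)<T-Q_k/2\le R_{b_k}.$$

The first inequality and (12) force a setup in $[a_k,f_k]$. The second forces a setup in $[f_k,b_k]$. One of these two intervals is $J_k\setminus J_{k+1}$. Finally, (12) and $R_{b_D}\ge z+Q_D/2$ force a setup in $J_D$. We have found setups in $D$ disjoint intervals, all after period 1. ∎
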